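# Optimal Proper and Improper Private Learners for Every Concept Class with VC Dimension 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept class with VC dimension 1 is a set of paths in a tree. We ask whether the shape of this tree affects the cost of differentially private learning, and show that only the Littlestone dimension $d$ and the number of concepts matter. For every such class we determine the proper and the improper sample complexity, realizable and agnostic, up to universal constant factors. The best previous proper learner, due to Yan [Y25], pays an extra $\tilde O(1/(\alpha^{2.5}\varepsilon))$ examples to be proper. We reduce this to $O(\log(1/\alpha\beta)/(\alpha\varepsilon))$. We also give a purely private improper learner that uses $O((d+\log(1/\alpha\beta))/(\alpha\varepsilon))$ examples.

## 1 Introduction

A private learner [KLNRS11] must find an accurate hypothesis while revealing little about any single training example.

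**Definition 1 (Differential Privacy [DMNS06]).** Two datasets are *neighbors* if one is obtained from the other by replacing an entry. An algorithm $A$ is $(\varepsilon,\delta)$-*private* if all neighbors $S,S'$ and events $E$ satisfy
$$\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta .$$
The case $\delta=0$ is called *pure* privacy.

With $\delta>0$, a class $\mathcal C$ is privately learnable exactly when its Littlestone dimension $d$ is finite [ALMM19, BLM20]. For VC dimension 1, Yan [Y25] used the tree structure of the class to reach error $\alpha$ from $\tilde O(\log^*d/(\alpha\varepsilon))$ examples. Yu, Deng and Liu [YDL27] recently gave matching bounds for improper learning of these classes at fixed accuracy, confidence and $\varepsilon$.

As $\alpha$ decreases, or when the output must belong to $\mathcal C$, the shape of the tree appears to matter. On a single path, every node is a concept. In a general tree, a proper learner may have to pass through many branching nodes that are not concepts, and Yan's learner spends $\tilde O(1/(\alpha^{2.5}\varepsilon))$ examples doing so. Under pure privacy, hashing seems to cost $\log(1/\alpha)$ bits at each node of large degree along the path. This suggests the following question.

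> Does the shape of the tree affect the number of examples that a private learner needs, and in particular the price of being proper?

We show that it does not, by computing the sample complexity of every such class.

### 1.1 Our Result

Let $\mathcal C$ be a class on a finite or countable domain, with VC dimension 1, Littlestone dimension $d<\infty$, and $3\le|\mathcal C|\le\infty$. Throughout we assume
$$0<\alpha,\beta\le\frac1{10},\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le\frac{\alpha\beta\varepsilon}{(1+\log^*d)^2}.\tag{1}$$
Put
$$\lambda=\ln(\varepsilon/\delta),\qquad \ell=\min\{j\ge1:\log^{(j-1)}d\le\lambda\},$$
where $\log^{(j)}$ is the $j$-fold logarithm. Thus $\ell\le1+\log^*d$. For $\delta=0$ we have $\lambda=\infty$ and $\ell=1$. All hidden constants are universal.

**Theorem 1 (Improper Learning).** The sample complexity of $(\varepsilon,\delta)$-private $(\alpha,\beta)$-PAC learning of $\mathcal C$ is
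$$N_{\rm imp}=\Theta\left(\frac{\min\{\log|\mathcal C|,\ d+\log(1/\alpha),\ \lambda\ell\}+\log(1/\beta)}{\alpha\varepsilon}\right).$$

**Theorem 2 (Proper Learning).** If the output must belong to $\mathcal C$, the sample complexity is
$$N_{\rm prop}=\Theta\left(\frac{\min\{\log|\mathcal C|,\ \lambda\ell\}+\log(1/\beta)}{\alpha\varepsilon}\right)=\Theta\left(N_{\rm imp}+\frac{\min\{\log|\mathcal C|,\lambda\}}{\alpha\varepsilon}\right).$$

**Theorem 3 (Agnostic Learning).** The improper and proper agnostic sample complexities are $\Theta(N_{\rm imp}+\log(1/\beta)/\alpha^2)$ and $\Theta(N_{\rm prop}+\log(1/\beta)/\alpha^2)$.

In particular, properness costs only a constant factor whenever $\delta/\varepsilon\ge(\alpha\beta2^{-d})^{O(1)}$. We make no claims about running time.

### 1.2 Other Related Works

**Thresholds and Point Functions.** The term $\lambda\ell$ is the cost of thresholds, which were studied in [BNS13, BNSV15, KLMNS20, CLNSS23]. At fixed $\alpha,\beta,\varepsilon$ and $\delta=N^{-p}$, the tight improper bounds for thresholds and for all VC 1 classes are due to [YDL27]. We claim no novelty for this term. We include proofs for it because we need bounds that are uniform in all parameters.

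Under pure privacy, the lower bound $\Omega(d)$ is due to Feldman and Xiao [FX14], and point functions separate proper from improper learning [BKN10]. Our new algorithms are the pure learner of Section 6.2 and the proper learner of Section 7. They give the optimal dependence on $\alpha$ and the exact price of properness.

**Higher VC Dimension.** General classes are learnable from $\tilde O(d/(\alpha\varepsilon))$ examples [MY26], and some classes of VC dimension 2 need $\Omega(d\log d)$ [ST26]. In general the VC and Littlestone dimensions do not determine the sample complexity [DS26], even together with $|\mathcal C|$ [YDL27]. The general characterizations in [DS27, YDL27] concern improper learners at fixed accuracy.

### 1.3 Overview of Technique

Both new algorithms make a single call to the exponential mechanism, over too many candidates for its usual analysis. We add a low-sensitivity *penalty* for being more complicated than the data justify. A candidate with a small penalty can then be encoded by one example and a few further bits, so only a few candidates compete. Related ideas underlie the large margin mechanism [CHS14] and the inverse sensitivity mechanism [AD20].

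#### 1.3.1 Improper Learning

We describe a path by $O(d)$ bits and at most $d$ choices of a child. As for point functions [BKN10], we replace each chosen child by a hash value. Using $\log(1/\alpha)$ bits for each would give the product $d\log(1/\alpha)$. We allow a long hash value only where the subtree holds many examples, which turns the product into a sum.

#### 1.3.2 Example

Suppose a learner has reached a node that is not a concept and whose children are leaves $x_1,x_2,\dots$. It must choose a leaf that holds few negative examples. Almost all leaves are empty, but each fixed leaf is bad for some dataset.

We charge $x_k$ for its own examples, and also for every earlier leaf that holds fewer than $\tau$ examples. The first leaf with fewer than $\tau$ examples has a small charge. A leaf preceded by $j$ empty leaves is charged at least $j\tau$.

#### 1.3.3 Proper Learning

As in [Y25], we first find an accurate node on the target path and then move down to a concept. We make all downward choices at once, charging a candidate for every nearly empty subtree it passes by. These subtrees are disjoint, so the total charge has constant sensitivity. On $m$ examples this step adds only $O(\log(m/\beta))$ mistakes, whatever the depth and the degrees are.

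## 2 Notations

The domain is $\mathcal X$, $\log$ has base 2, and $a_+=\max\{a,0\}$. The letter $\kappa$ denotes a sufficiently large universal constant, which may differ between statements. We write $\eta=e^{-\lambda}=\delta/\varepsilon$, so (1) gives $\eta\le\alpha\beta/\ell^2$. For a sample $S$, $\mathrm{err}_S(h)$ is the fraction of $S$ that $h$ mislabels, and $\mathrm{dis}_S(h,h')$ is the fraction on which $h\ne h'$.

Shrinking $\alpha,\beta,\delta$ by constant factors increases our bounds by at most a constant factor. In the upper bounds it therefore suffices to obtain error $O(\alpha)$ with probability $1-O(\beta)$.

## 3 Preliminary

### 3.1 Learning theory

**Definition 2 (PAC Learning).** A learner receives i.i.d. labeled examples. It is an $(\alpha,\beta)$-*PAC learner* if, whenever the labels come from a concept in $\mathcal C$, its output has error at most $\alpha$ with probability at least $1-\beta$. It is *agnostic* if, for every distribution on labeled examples, its error is within $\alpha$ of the infimum over $\mathcal C$ with this probability. It is *proper* if its output always lies in $\mathcal C$.

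**Definition 3 (Littlestone Dimension).** Take a complete binary tree whose internal nodes carry points, and read the two edges leaving a node as labels 0 and 1. The tree is *shattered* if every branch agrees with some concept. The largest depth of a shattered tree is $\mathrm{Ldim}(\mathcal C)$.

**Theorem 4 ([BEHW89, AB99]).** Let $\mathcal H$ have VC dimension at most 2, and let $S$ consist of $m$ i.i.d. examples.

1. If $m\ge\kappa\log(1/\alpha\beta)/\alpha$, then with probability $1-\beta$, all $h,h'\in\mathcal H$ with $\mathrm{dis}_S(h,h')\le\alpha/10$ disagree on mass at most $\alpha$.
2. If $m\ge\kappa\log(1/\beta)/\alpha^2$, then with probability $1-\beta$, $\mathrm{err}_S(h)$ is within $\alpha$ of the true error for all $h\in\mathcal H$.
3. If $|\mathcal H|\ge2$, agnostic learning needs $\Omega(\log(1/\beta)/\alpha^2)$ examples.

### 3.2 Differential privacy

We use post-processing, basic composition and group privacy freely. The *exponential mechanism* [MT07] with loss $q$ picks $y$ from a finite set $Y$ with probability proportional to $e^{-q(y)}$. If each $q(y)$ changes by at most $\Delta$ between neighbors, it is $(2\Delta,0)$-private. With probability $1-\beta$, its output has loss at most $\min q+\ln(|Y|/\beta)$. We also use a bound that does not involve $|Y|$.

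**Lemma 1.** Let $a\ge1$ be an integer and $\tau\ge2$. Suppose $\min q\le a\tau$, and $|\{y:q(y)\le j\tau\}|\le e^{j\tau/2}$ for every integer $j\ge1$. Then the output has loss at most $(2a+4)\tau$ with probability at least $1-e^{-\tau}$.

*Proof.* Group the candidates by the interval $(j\tau,(j+1)\tau]$ containing their loss. The failure probability is at most
$$e^{a\tau}\sum_{j\ge2a+4}e^{(j+1)\tau/2}e^{-j\tau}\le2e^{-3\tau/2}\le e^{-\tau}.\qquad\square$$

The next lemma is a form of the choosing mechanism [BNS13].

**Lemma 2 (Choose).** Let $q$ be a nonnegative integer score that changes by at most 1 between two inputs and is always positive on at most $M$ candidates. Let $0<\zeta<1$. Output $y$ with probability proportional to $2^{q(y)}-1$, and $\bot$ with probability proportional to $M/\zeta$. Then:

1. the two output laws satisfy $P(E)\le6P'(E)+\zeta$;
2. every output other than $\bot$ has positive score;
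3. if $\max q\ge1+\log(M/\zeta^2)$, then $\bot$ has probability at most $\zeta$.

*Proof.* The weights satisfy $w(E)\le2w'(E)+M$, and symmetrically. Both total weights are at least $M/\zeta$, so their ratio is at most 3. This gives item 1. Item 2 is immediate. In item 3, some candidate has weight at least $M/\zeta^2$. $\square$

**Theorem 5 (Interior Point).** Assume (1) and $\delta>0$. There is an $(O(1),\eta)$-private algorithm that takes $n_{\rm IP}=O(\lambda\ell)$ numbers from $\{0,\dots,2^{d+1}-1\}$ and, with probability $1-\eta$, outputs a number between their minimum and maximum.

The proof is in Appendix A.

## 4 Structure of Classes with VC Dimension 1

Fix $f\in\mathcal C$ and XOR all concepts and labels with $f$. This changes none of the quantities we study, so we may assume that the zero function lies in $\mathcal C$.

**Lemma 3.** Let $V_1,\dots,V_k\subseteq\mathcal C$ be nonempty, each with Littlestone dimension at least $r$. Suppose there are points $x_1,\dots,x_{k-1}$ such that every $c\in V_i$ has $c(x_j)=1$ exactly when $j<i$. Then $\mathrm{Ldim}(\bigcup_iV_i)\ge r+\lfloor\log k\rfloor$.

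*Proof.* Binary search on the $x_j$ gives a tree of depth $\lfloor\log k\rfloor$ in which each branch agrees with all of some $V_i$. Attach a shattered tree of that $V_i$ to the branch. $\square$

### 4.1 Tree Structure

The following tree is due to Ben-David [B15]; see also [Y25]. Let $\mathcal C_x=\{c\in\mathcal C:c(x)=1\}$. Any two such sets are nested or disjoint. Otherwise they would provide three labelings of two points, and the zero function would provide the fourth.

The *nodes* are the distinct nonempty sets $\mathcal C_x$, together with the *root* $\mathcal C$, ordered by inclusion. A point $x$ is *located* at $\mathcal C_x$, or at the root if $\mathcal C_x$ is empty.

For a chain of nodes $u_1\supsetneq\dots\supsetneq u_k$, apply Lemma 3 to $V_i=u_i\setminus u_{i+1}$ and $V_k=u_k$. This gives
$$k<2^{\mathrm{Ldim}(u_1)+1}.\tag{2}$$
So the nodes form a rooted tree of depth less than $2^{d+1}$.

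The *path* $h_v$ is the hypothesis that labels $x$ by 1 exactly when $x$ is located at a non-root node between the root and $v$, inclusive. The class of all paths has VC dimension 1. Every concept $c$ equals $h_v$, where $v$ is the deepest node containing $c$. We call $v$ *proper* if $h_v\in\mathcal C$.

**Observation 1.** An improper node is the union of its children, so it has at least two children. In particular, every leaf is proper. If there are $L$ leaves, then $|\mathcal C|\le2^{d+1}L$.

### 4.2 Skeletons

The *rank* of a node $u$ is $\mathrm{Ldim}(u)$. A child is *light* if its rank is smaller than its parent's. By Lemma 3 with $k=2$, a node has at most one child that is not light. The *spine* of $y$ is the chain that starts at $y$ and follows such children.

**Lemma 4.** A spine of rank $r$ has fewer than $2^{r+1}$ nodes. Fewer than $2^{r-r'+1}$ of them have a light child of rank $r'$.

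*Proof.* The first claim is (2). For the second, list these nodes downward as $u_1,\dots,u_k$. Apply Lemma 3 with $V_i$ a light child of $u_i$ of rank $r'$, and with $x_j$ located at $u_{j+1}$. $\square$

Let $y_1(v),\dots,y_k(v)$ be the light nodes on the path to $v$, and let $y_0(v)$ be the root. Their ranks satisfy $d=r_0>r_1>\dots>r_k$, so $k\le d$.

**Definition 4 (Skeleton).** The *skeleton* of $v$ is the sequence $(a_1,\dots,a_{k+1})$ defined as follows.

- For $i\le k$, the entry $a_i$ records $r_i$ and the position of the parent of $y_i(v)$ among those nodes on the spine of $y_{i-1}(v)$ that have a light child of rank $r_i$.
- The entry $a_{k+1}$ records the position of $v$ on the spine of $y_k(v)$.

An entry can also be read on any other spine, where it names at most one node.

**Corollary 1.** There are at most $2^{3d+1}$ skeletons.

*Proof.* There are at most $2^d$ rank sequences. For each, Lemma 4 leaves at most $2^{r_k+1}\prod_i2^{r_{i-1}-r_i+1}=2^{d+k+1}$ choices of positions. $\square$

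## 5 From Empirical Learners to PAC Learners

**Definition 5.** An algorithm on $m$ examples is an *empirical learner with error $\tau$* if it is $(O(1),O(\eta))$-private and the following holds. On every dataset labeled by a concept, with probability $1-O(\beta)$, its output

1. makes at most $\tau$ mistakes, and
2. is a path, or lies in $H(x)$ for some point $x$ of the dataset.

Here $H(x)$ is a set of at most $e^\tau$ hypotheses, determined by $x$ and by coins tossed before the data are read.

The agnostic part of the next lemma is the relabeling technique of [BNS15], with the refinement of Li, Wang and Ye [LWY25].

**Lemma 5.** Suppose there is an empirical learner with error $\tau$ on $m\ge\kappa(\tau+\log(m/\beta))/\alpha$ examples. Then there are $(\varepsilon,\delta)$-private $(O(\alpha),O(\beta))$-learners that use $O(m/\varepsilon)$ examples in the realizable case and $O(m/\varepsilon+\log(1/\beta)/\alpha^2)$ in the agnostic case. They are proper if the empirical learner is.

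*Proof.* Given $n$ examples, let $T$ be a uniformly random ordered subsample of size $m$, and let $U$ be the rest. Put $p=m/n\le1/2$. In the realizable case, run the empirical learner on $T$.

In the agnostic case, first relabel $T$. There are at most $m+1$ labelings $g$ of $T$ by concepts. Choose one by the exponential mechanism with loss
$$q(g)=m\cdot\min_{c\in\mathcal C}\big(\mathrm{dis}_T(g,c)+\mathrm{err}_U(c)\big).$$

*Privacy.* Replacing an example of $U$ changes $q$ by at most $2p$, so the procedure is $(4p,0)$-private with respect to $U$.

Now replace an example of $T$. In either dataset, each labeling of the $m-1$ common points by a concept has one or two extensions, and all their losses are within 1 of each other. The probability of each restricted labeling therefore changes by a factor of at most $4e^2$. Given the restricted labeling, the inputs to the empirical learner differ in at most one entry. So the procedure is $(O(1),O(\eta))$-private with respect to $T$. Both conclusions also hold without relabeling.

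Let $S,S'$ differ at position $i$, and fix an event. Let $a$ be its probability on $S$ given $i\in T$. Let $b,b'$ be its probabilities on $S,S'$ given $i\in U$. Then $b\le e^{4p}b'$. Exchanging $i$ with a random position of $U$ changes one example in each part, so $a\le O(b')+O(\eta)$. Hence
$$pa+(1-p)b\le(1+O(p))(1-p)b'+O(p\eta).$$
This is $(\varepsilon,\delta)$-privacy once $p\le\varepsilon/\kappa$.

*Accuracy.* Apply Theorem 4(1) to the class of paths. Also, for each point $x$ of $T$ and each $h\in H(x)$, apply it to $\mathcal C\cup\{h\}$ and the other $m-1$ points, with failure probability $\beta/(me^\tau)$. With probability $1-2\beta$, the following then holds for every $c\in\mathcal C$ and every $h$ allowed by item 2 of Definition 5:
$$\mathrm{dis}_T(h,c)\le\alpha/20\ \Longrightarrow\ \Pr_x[h(x)\ne c(x)]\le\alpha.\tag{3}$$
This settles the realizable case.

In the agnostic case, $\min q=m\min_c\mathrm{err}_U(c)$. With probability $1-\beta$ we have $q(g)\le\min q+\alpha m/40$. The concept $c$ attaining $q(g)$ then has $\mathrm{dis}_T(g,c)\le\alpha/40$, and its error on $U$ is within $\alpha/40$ of the minimum. By Theorem 4(2), $c$ has excess error $O(\alpha)$. The output $h$ has $\mathrm{dis}_T(h,g)\le\tau/m\le\alpha/40$, so (3) applies to $h$ and $c$. $\square$

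**Finite classes.** The exponential mechanism on $\mathcal C$, with loss $\varepsilon/2$ times the number of mistakes, is proper and $(\varepsilon,0)$-private. With probability $1-\beta$ it makes $O(\log(|\mathcal C|/\beta)/\varepsilon)$ more mistakes than the best concept [KLNRS11]. A Chernoff and union bound gives the $\log|\mathcal C|$ upper bounds in Theorems 1 and 2. Theorem 4(2) gives those in Theorem 3.

## 6 Improper Learner

### 6.1 Approximate Privacy

This is the learner of [Y25], with the deepest positive examples in place of its random blocks.

**Lemma 6.** Let $\delta>0$. There is an $(O(1),O(\eta))$-private algorithm that outputs a node $v$. If the dataset is labeled by a concept $h_{v^*}$, then with probability $1-2\eta$, the node $v$ lies on the path to $v^*$ and $h_v$ makes $O(\lambda\ell)$ mistakes.

*Proof.* List the positive examples by decreasing depth, breaking ties by position, and pad the list with copies of the root. Let $Z$ be the first $t=\lceil\kappa\lambda\rceil$ entries and $Y$ the next $n_{\rm IP}$.

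Apply Theorem 5 to the depths of $Y$, in random order, to get $z$. Score each node of depth $z$ by the number of entries of $Z$ in its subtree. Select $v$ by Choose with $M=t$ and $\zeta=\eta$. If either step returns $\bot$, output the root.

Replacing an example replaces at most two entries in each of the multisets $Y$ and $Z$. This gives privacy. For accuracy, note that all entries lie on the path to $v^*$. If $z$ is an interior point, the node of depth $z$ on this path has score $t$, and all other nodes have score 0. The path to this node mislabels only examples in $Y\cup Z$. $\square$

### 6.2 Pure Privacy

Let $B=\lceil\log m\rceil$ and $R=\lceil\log(1/\beta)\rceil$. For each $\rho\in[R]$ and each node $u$, draw an independent uniform string $\phi_\rho(u)\in\{0,1\}^B$.

**Definition 6 (Description).** A *description* of $v$ is a tuple $\sigma=(\rho;a_1,\dots,a_{k+1};s_1,\dots,s_k)$ such that

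- $(a_1,\dots,a_{k+1})$ is the skeleton of $v$;
- each $s_i$ is a possibly empty prefix of $\phi_\rho(y_i(v))$;
- $|s_1|\ge\dots\ge|s_k|$.

There are finitely many descriptions, and one description may describe many nodes.

Each description defines a hypothesis $h_\sigma$, which is 0 on points located at the root. Let $x$ be located at a non-root node $u$ whose path has $j$ light nodes. We set $h_\sigma(x)=1$ exactly when

1. $j\le k$, and the skeleton of $u$ begins with $a_1,\dots,a_j$;
2. $s_i$ is a prefix of $\phi_\rho(y_i(u))$ for every $i\le j$; and
3. $a_{j+1}$, read on the spine of $y_j(u)$, names $u$ or a descendant of $u$.

> **Algorithm 1: PureLearner**
>
> **Parameter:** $\tau=\lceil\kappa(d+\log(m/\beta))\rceil$.
>
> **Inputs:** A labeled dataset $S$ of size $m$.
>
> **Operation:**
> 1. Draw the strings $\phi_\rho(u)$.
> 2. Let $W(u)$ be the number of examples located in the subtree of $u$. For each description $\sigma$, set
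> $$\mathrm{pen}(\sigma)=\min_{v\text{ described by }\sigma}\ \max_{1\le i\le k}\big(\tau|s_i|-W(y_{i-1}(v))\big)_+,$$
> where an empty maximum is 0.
> 3. Select $\sigma$ by the exponential mechanism with loss $q(\sigma)=m\cdot\mathrm{err}_S(h_\sigma)+\mathrm{pen}(\sigma)$. Output $h_\sigma$.

**Lemma 7.** PureLearner is $(4,0)$-private.

*Proof.* Fix the strings. The set of descriptions does not depend on $S$, and each of the two terms of $q$ has sensitivity 1. $\square$

**Lemma 8.** If $S$ is labeled by a concept $h_v$, then $\min q\le6\tau$ with probability at least $1-\beta$.

*Proof.* Write $y_i=y_i(v)$ and fix $\rho$. Let $\sigma$ describe $v$ with
$$|s_i|=\min\{B,\lfloor W(y_{i-1})/\tau\rfloor\}.$$
These lengths are nonincreasing and $\mathrm{pen}(\sigma)=0$. Also, $h_\sigma$ is 1 wherever $h_v$ is.

Consider a negative example located at $u$. Suppose the light nodes of $u$ form an initial segment of those of $v$, or conversely. Then $h_\sigma$ labels the example 0, by conditions 1 and 3 or because $u$ is the root.

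Otherwise, let $i$ be the first index with $y_i(u)\ne y_i$. The example lies in the subtree of $y_{i-1}$ but not in that of $y_i$. By condition 2, it is mislabeled with probability at most $2^{-|s_i|}$. The expected number of mistakes is therefore at most
$$\sum_{i=1}^k\big(W(y_{i-1})-W(y_i)\big)2^{-|s_i|}\le m2^{-B}+\sum_{w\ge1}2^{-\lfloor w/\tau\rfloor}\le3\tau.$$
By Markov's inequality, $q(\sigma)\le6\tau$ with probability at least $1/2$. The $R$ values of $\rho$ give independent trials. $\square$

**Lemma 9.** Fix the strings. For each point $x$ and integer $j\ge1$ there is a set $\Sigma_j(x)$ of at most $e^{j\tau/2}/m$ descriptions, independent of $S$, with the following property. If $\mathrm{pen}(\sigma)\le j\tau$, then $\sigma\in\Sigma_j(x)$ for some point $x$ of $S$.

*Proof.* Let $x$ be located at $u$. Put $\sigma$ in $\Sigma_j(x)$ if there is $i_0\in\{0,\dots,k\}$ such that

- for all $1\le i\le i_0$, the node $y_i(u)$ exists and $s_i$ is a prefix of $\phi_\rho(y_i(u))$;
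- for all $i\ge i_0+2$, we have $|s_i|\le j$.

Such a description is determined by $\rho$, the skeleton, $i_0$, the lengths, the string $s_{i_0+1}$, and at most $dj$ further bits. The lengths are nonincreasing, so there are $\binom{k+B}{k}\le2^{d+B}$ choices for them. By Corollary 1 and the choice of $\tau$,
$$|\Sigma_j(x)|\le R\cdot2^{3d+1}(d+1)\cdot2^{d+B}\cdot2^B\cdot2^{dj}\le e^{j\tau/2}/m.$$

Now suppose $\mathrm{pen}(\sigma)\le j\tau$, with the minimum attained at $v$. Let $i_0$ be the largest index with $W(y_{i_0}(v))\ge1$. Take an example $x$ in that subtree, located at $u$. Then $y_i(u)=y_i(v)$ for $i\le i_0$. For $i\ge i_0+2$ we have $W(y_{i-1}(v))=0$, and hence $|s_i|\le j$. $\square$

**Theorem 6.** PureLearner is a purely private empirical learner with error $O(d+\log(m/\beta))$.

*Proof.* Lemmas 8 and 9 give the hypotheses of Lemma 1 with $a=6$. With probability $1-2\beta$, the selected description has $q(\sigma)\le16\tau$. Take $H(x)=\{h_\sigma:\sigma\in\Sigma_{16}(x)\}$. $\square$

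Lemma 5 now applies with $m=O((d+\log(1/\alpha\beta))/\alpha)$. This gives the $d+\log(1/\alpha)$ upper bounds in Theorems 1 and 3.

## 7 Proper Learner

### 7.1 Construction of the Proper Learner

#### 7.1.1 Additional Definitions and Notations

Let $v$ be an improper node. Following [Y25], let $T_v$ be the subtree of $v$, cut off at the first proper node on each branch. Its leaves are proper. By Observation 1, each of its other nodes has at least two children. Fix an enumeration of the children of every node.

Consider a node $u\ne v$ of $T_v$, reached by the path $v=u_0,u_1,\dots,u_k=u$.

**Definition 7 (Weight and Value).** The *weight* $w(u)$ is the number of negative examples located in the subtree of $u$ within $T_v$. The *value* $\mathrm{val}(u)$ is the number of negative examples located at $u_1,\dots,u_{k-1}$.

**Definition 8 (Skipped Nodes).** The set $\mathrm{Skip}(u)$ consists of all siblings of $u_1,\dots,u_{k-1}$, together with the siblings of $u_k$ that precede it in the enumeration. We call $u$ a *candidate* if $|\mathrm{Skip}(u)|\le m$.

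Each of $u_1,\dots,u_{k-1}$ has a sibling. So a candidate has $k\le m+1$, and each $u_i$ is among the first $m+1$ children of its parent. The set of candidates is thus finite. It contains the first child of $v$, and it depends only on $v$ and $m$.

#### 7.1.2 The Algorithm

> **Algorithm 2: MakeProper**
>
> **Parameter:** $\tau=\lceil2\ln(32m^3/\beta)\rceil$.
>
> **Inputs:** A node $v$ and a labeled dataset $S$ of size $m$.
>
> **Operation:**
> 1. If $v$ is proper, output $h_v$.
> 2. Otherwise, select a candidate $u$ by the exponential mechanism with loss
> $$q(u)=\mathrm{val}(u)+w(u)+\sum_{y\in\mathrm{Skip}(u)}(\tau-w(y))_+ .$$
> 3. Follow first children from $u$ to a leaf $u'$ of $T_v$. Output $h_{u'}$.

### 7.2 Analysis

#### 7.2.1 Privacy

**Lemma 10.** For every fixed $v$, MakeProper is $(4,0)$-private.

*Proof.* The set $\{u_1,\dots,u_{k-1}\}$, the subtree of $u$, and the subtrees of the skipped nodes are pairwise disjoint. Inserting or deleting an example therefore changes at most one term of $q(u)$, by at most 1. A replacement changes $q(u)$ by at most 2. $\square$

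#### 7.2.2 Accuracy

**Claim 1.** If $S$ is labeled by a concept $h_{v^*}$ and $v$ lies on the path to $v^*$, then $\min q<\tau$.

*Proof.* The path from $v$ to $v^*$ contains a leaf of $T_v$. No negative example is located on this path, so that leaf has weight 0.

Take the first node on the path that has a child of weight less than $\tau$, and let $u$ be its first such child. Every node in $\mathrm{Skip}(u)$ has weight at least $\tau$. Their subtrees are disjoint, so there are at most $m$ of them and $u$ is a candidate. Since $\mathrm{val}(u)=0$, we get $q(u)=w(u)<\tau$. $\square$

**Claim 2.** For every integer $j\ge1$, at most $8m^34^j\le e^{j\tau/2}$ candidates have $q(u)\le j\tau$.

*Proof.* Consider such a candidate. Let $i$ be the largest index in $\{1,\dots,k-1\}$ with $w(u_i)\ge1$, or $i=0$ if there is none.

If $i\ge1$, then $u_i$ is determined by one example in its subtree and the number $i\le m$. So there are at most $m^2+1$ choices for $u_i$. There are then at most $m+1$ choices for $u_{i+1}$.

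The rest of the path is determined by the positions $c_{i+2},\dots,c_k$ of its nodes among their siblings. Suppose this sequence is nonempty. Then $w(u_{i+1})=0$, so each skipped node below $u_{i+1}$ contributes $\tau$ to $q(u)$. There are thus at most $j$ such nodes. Their number is at least $\sum_l(c_l-1)$, and also at least $k-i-2$. Hence
$$\sum_lc_l\le j+(k-i-1)\le2j+1 .$$
There are $2^{2j+1}$ sequences of positive integers with sum at most $2j+1$, including the empty one. Finally, $(m^2+1)(m+1)2^{2j+1}\le8m^34^j$. $\square$

**Theorem 7.** MakeProper always outputs a concept. If $S$ is labeled by a concept $h_{v^*}$ and $v$ lies on the path to $v^*$, then with probability $1-\beta$ the output makes at most $6\tau=O(\log(m/\beta))$ more mistakes than $h_v$.

*Proof.* We may assume that $v$ is improper. By the two claims and Lemma 1 with $a=1$, we have $q(u)\le6\tau$ with probability $1-\beta$. The path $h_{u'}$ extends $h_v$, so its new mistakes are negative examples on the added part. There are at most $\mathrm{val}(u)+w(u)\le q(u)$ of these. $\square$

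Run the algorithm of Lemma 6 and then MakeProper on the same dataset. By composition, this is a proper empirical learner with error $O(\lambda\ell+\log(m/\beta))$. Since $\lambda\ge\ln(1/\alpha\beta)$, Lemma 5 applies with $m=O(\lambda\ell/\alpha)$. This gives the $\lambda\ell$ upper bounds in Theorems 1–3, which were the last ones remaining.

## 8 Lower Bounds

Let $A$ be an $(\varepsilon,\delta)$-private $(\alpha,\beta)$-PAC learner on $n$ examples. For a distribution $P$ on labeled examples, write $A_P(E)=\Pr[A(P^n)\in E]$.

If $P$ and $P'$ have total variation distance at most $\theta$, couple their samples and apply group privacy. For every $a>0$ this gives
$$A_P(E)\le e^{\varepsilon a}\big(A_{P'}(E)+\eta\big)+\Pr[\mathrm{Bin}(n,\theta)>a].\tag{4}$$
Suppose $\theta\le4\alpha$, $A_P(E)\ge0.9$ and $A_{P'}(E)\le p$. Take $a=16\alpha n$. The last term of (4) is at most $1/4$ by Markov's inequality, so
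$$16\alpha\varepsilon n\ge\min\{\ln(1/p),\lambda\}-1.2 .\tag{5}$$

The next lemma consists of packing arguments in the style of [BKN10, FX14].

**Lemma 11.** Let $L$ be the number of leaves. Then $\alpha\varepsilon n$ is at least a constant times each of:

1. $\log(1/\beta)$;
2. $\min\{\log L,\log(1/\alpha)\}$;
3. $\min\{\log L,\lambda\}$, if $A$ is proper;
4. $\min\{d,\lambda\}$.

*Proof.* *Item 1.* Since $|\mathcal C|\ge3$, two concepts $c,c'$ agree at some $x_0$ and differ at some $x_1$. Put mass $2\alpha$ on $x_1$ and the rest on $x_0$. Label by $c$ and by $c'$, and apply (5) to the event $h(x_1)=c(x_1)$ with $p=\beta$. Since $\lambda\ge\ln(1/\beta)\ge2.3$, item 1 follows. In particular $\alpha\varepsilon n=\Omega(1)$, so we may ignore additive constants below.

*Item 2.* Take points $x_0,\dots,x_k$ at distinct leaves, with $k\le1/(2\alpha)$. Put mass $2\alpha$ on each of $x_1,\dots,x_k$ and the rest on $x_0$. Let $P_i$ label only $x_i$ by 1, and let $P'$ label everything by 0. Each $P_i$ is realizable because leaves are proper.

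Let $E_i$ be the event that $h$ agrees with $P_i$ on $x_1,\dots,x_k$. Then $A_{P_i}(E_i)\ge0.9$. The events are disjoint, so $A_{P'}(E_i)\le1/k$ for some $i$. Apply (5), using $\lambda\ge\ln(1/\alpha)$.

*Item 3.* Now allow any finite $k<L$. Let $P'$ be concentrated on $(x_0,0)$, and let $P_i$ move mass $2\alpha$ to $(x_i,1)$. For a proper learner the events $h(x_i)=1$ are disjoint. So (5) again applies with $p=1/k$.

*Item 4.* Assume $d\ge2$ and fix a shattered tree of depth $d$. Let $e_0$ be its root point with label 0. A string $y\in\{0,1\}^{d-1}$ continues this branch with labeled examples $e_1(y),\dots,e_{d-1}(y)$.

Let $P'$ be concentrated on $e_0$. Let $P_y$ move mass $4\alpha$ uniformly onto the examples $e_j(y)$. Let $E_y$ be the event that $h$ mislabels at most a quarter of them, so that $A_{P_y}(E_y)\ge0.9$.

For fixed $h$ and uniform $y$, the mistakes are independent fair coins. By Hoeffding's inequality, some $y$ has $A_{P'}(E_y)\le e^{-(d-1)/8}$. Apply (5). $\square$

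The next lemma restates the recursion of Bun et al. [BNSV15] with an arbitrary privacy factor.

**Lemma 12.** Let $b\ge2$ be an integer, $N_1=b$ and $N_{k+1}=b^{N_k}$. Every $(\ln K,\xi)$-private algorithm on $k$ points of $\{0,\dots,N_k-1\}$ has an input on which it finds an interior point with probability at most $k(K/b+\xi)$.

*Proof.* For $k=1$, compare a uniform input with a fixed input.

Now take an algorithm for $k+1$ points, and view its domain as strings of $N_k$ digits in base $b$. Given $z_1,\dots,z_k<N_k$, draw a uniform string $y$. Let $y^{(z)}$ keep its first $z$ digits and set the others to 0. Run the algorithm on $y,y^{(z_1)},\dots,y^{(z_k)}$, and return the length of the common prefix of its output and $y$. This is a $(\ln K,\xi)$-private algorithm on $k$ points.

An interior output gives a length of at least $\min z_i$. A length greater than $z^*=\max z_i$ requires matching digit $z^*+1$ of $y$. If the first input were $y^{(z^*)}$, this would have probability $1/b$. By privacy it has probability at most $K/b+\xi$. The lemma follows by induction. $\square$

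We now reduce interior points to learning along a random branch. A reduction of this kind appears, after a Ramsey step, in [FHMST24].

**Lemma 13.** If $d>\lambda$, then $\alpha\varepsilon n=\Omega(\lambda\ell)$.

*Proof.* For $\ell\le5$, use Lemma 11(4). Otherwise let
$$k=\lfloor\ell/2\rfloor-2,\qquad b=\lceil e^\lambda\rceil,\qquad N=N_k,\qquad J=\lceil8\ln(10N)\rceil.$$
Each term of the sequence $\lambda,N_1,\dots,N_k,NJ+1$ is at most $2^{2^x}$, where $x$ is the preceding term. Since $\log^{(\ell-2)}d>\lambda$ and $2k+2\le\ell-2$, we have $NJ\le d-1$. Split the first $NJ$ examples $e_j(y)$ from Lemma 11 into $N$ consecutive blocks of length $J$.

Given block numbers $z_1,\dots,z_k$, draw a uniform $y$. Run $A$ on samples from the following distribution: with probability $1-4\alpha$ output $e_0$, and otherwise output a uniform example from block $z_i$, for a uniform $i$. Return the last block in which the resulting hypothesis mislabels at most a quarter of the examples.

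With probability at least $0.9$, some block $z_i$ qualifies. The hypothesis does not depend on the bits of $y$ after block $\max z_i$. So each later block qualifies with probability at most $e^{-J/8}\le1/(10N)$. We therefore find an interior point with probability at least $0.8$.

Changing one $z_i$ moves the distribution by at most $\theta=4\alpha/k$. Suppose $n\le k\lambda/(16e^5\alpha\varepsilon)$, and take $a=\lambda/(4\varepsilon)$ in (4). The binomial tail is at most $(en\theta/a)^a\le e^{-4a}\le e^{-\lambda}$. So our algorithm is private with $K=e^{\lambda/4}$ and $\xi=2e^{-3\lambda/4}$.

By Lemma 12 and $e^{-\lambda}\le1/(100\ell^2)$, its success probability on some input is at most $3ke^{-3\lambda/4}\le0.3$. This is a contradiction. $\square$

**Proof of Theorems 1–3.** The upper bounds were proved in Sections 5–7.

If $d>\lambda$, Lemma 13 matches the $\lambda\ell$ upper bound, and both $N_{\rm imp}$ and $N_{\rm prop}$ are $\Theta(\lambda\ell/(\alpha\varepsilon))$.

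If $d\le\lambda$, then $\ell=1$. Lemma 11 gives
$$\alpha\varepsilon N_{\rm imp}=\Omega\big(d+\min\{\log L,\log(1/\alpha)\}+\log(1/\beta)\big),$$
$$\alpha\varepsilon N_{\rm prop}=\Omega\big(d+\min\{\log L,\lambda\}+\log(1/\beta)\big).$$
Since $\log|\mathcal C|\le\log L+d+1$, these imply the claimed lower bounds. In both cases the second expression in Theorem 2 follows as well.

An agnostic learner is also a PAC learner, so Theorem 4(3) completes Theorem 3. $\square$

## Appendix A: Proof of Theorem 5

We use the recursion of Kaplan et al. [KLMNS20] with a variant of the slicing of Cohen et al. [CLNSS23].

Let $t=\lceil\kappa\lambda\rceil$ and $\zeta=2^{-t/4}$. Every call to Choose uses this $\zeta$ and $M=1/\zeta$, so a score of $t$ suffices in Lemma 2(3). If any call returns $\bot$, so does the whole algorithm.

Let $G$ be the distribution on $\{0,\dots,2t\}$ with $G(i)\propto2^{-|i-t|}$. Consecutive values have probabilities within a factor of 2, and each endpoint has probability at most $\zeta$. Draw a threshold $\rho\sim2t+G$ once. A *record* is a string together with its original position, which is used to break ties.

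> **Algorithm 3: $I_\rho$**
>
> **Inputs:** A set $Q$ of records with strings in $\{0,1\}^D$.
>
> **Operation:**
> 1. If $D\le\lambda$, return the result of Choose with score $\min\{|\{x\in Q:x\le y\}|,|\{x\in Q:x\ge y\}|\}$.
> 2. Let $\omega(v)$ count the records with prefix $v$, and let $\gamma=\max_v\min\{\omega(v0),\omega(v1)\}$. With probability $\min\{1,2^{\gamma-\rho}\}$, choose $v$ with score $\min\{\omega(v0),\omega(v1)\}$ and return $v10\cdots0$.
> 3. Build $P\in\{0,1\}^D$ by always extending to the prefix with more records, preferring 0 in a tie. The *depth* of $x$ is the length of its common prefix with $P$. Its *side* is left if $x\le P$, and right otherwise.
> 4. Draw $g,g'\sim G$. Remove the $10t$ deepest records $Z$, and discard the next $g$. Then remove the $10t$ shallowest records $Y$, and discard the next $g'$.
> 5. Run $I_\rho$ on the depths of the remaining records, written with $\lceil\log(D+1)\rceil$ bits. Call the result $z$.
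> 6. Choose a side, with score $(s-4t)_+$ if $s$ records of $Y$ lie on it. Choose $v\in\{0,1\}^z$, scored by the number of records of $Z$ with prefix $v$. Return $v0\cdots0$ for left and $v1\cdots1$ for right.

Starting from $D=d+1$, there are $k=O(\ell)$ levels. Take $n_{\rm IP}=24tk+2t$, so that every call has at least $2t$ records. For large $\kappa$, both $n_{\rm IP}$ and $2^\lambda$ are at most $M$, so Lemma 2 applies to every call.

**Privacy.** Call two sets of at most $n_{\rm IP}$ records *adjacent* if they differ by inserting or deleting at most one record. Write $F\preceq F'$ if the algorithms $F,F'$ satisfy

- (i) $\Pr[F(Q)\in E]\le2\Pr[F'(Q)\in E]$ for all $Q$;
- (ii) $\Pr[F(Q)\in E]\le144\Pr[F'(Q')\in E]+8\zeta$ for all adjacent $Q,Q'$.

Consider the following operation on $F$. In a fixed order, remove the first $10t$ records and discard $g\sim G$ more. Run $F$ on the rest. Then call Choose on the $10t$ records, with a score that may depend on the result of $F$.

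This operation preserves $\preceq$. Property (i) is immediate. For (ii) there are two cases.

- If the extra record is not among the first $10t$, these records are the same in both runs. The same $g$ leaves adjacent remainders, so (ii) follows by post-processing.
- Otherwise, the first $10t$ records differ by at most one insertion and one deletion. This costs a factor 36 and an additive $7\zeta$. Shifting $g$ by one makes the remainders equal, at the cost of a factor 2 and an additive $\zeta$. Property (i) costs another factor 2.

We now prove $I_\rho\preceq I_{\rho+1}$ for $\rho<4t$, by induction on the number of levels. The base case is Lemma 2. Let $\pi,\pi'$ be the stopping probabilities in Step 2 of the two runs. Equal inputs give $\pi'\le\pi\le2\pi'$, and adjacent inputs give $\pi'\le\pi\le4\pi'$. By Lemma 2, it suffices to prove (i) and (ii) for Steps 3–6 when $\pi<1$. In that case $\gamma(Q)<4t$.

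Suppose the strings $P,P'$ built from $Q,Q'$ split after a prefix $v$. Then $\omega(v0)$ and $\omega(v1)$ differ by at most 1 in $Q$. So at most $8t$ records of $Q'$ have prefix $v$. They all belong to $Z$ whether we use $P$ or $P'$, and every other record has the same depth and side under both strings.

We may therefore use $P$ in both runs. Steps 4–6 are then two applications of the operation above, which completes the induction.

Averaging over $\rho$ costs a factor 2 and an additive $\zeta$. A replacement is a deletion followed by an insertion. So the algorithm is $(O(1),O(\zeta))$-private, and $O(\zeta)\le\eta$ for large $\kappa$.

**Accuracy.** We show by induction that every output other than $\bot$ is an interior point. In Steps 1 and 2 this follows from the positive score.

In Step 6, all records of $Z$ have depth at least $z$, so $v$ is their common prefix of length $z$ and is a prefix of $P$. If $z=D$, then $v$ is an input string. Otherwise, at most $\gamma<4t$ records have depth exactly $z$. The chosen side has more than $4t$ records of $Y$, all of depth at most $z$, so one of them has depth less than $z$. The output lies between that record and the records of $Z$.

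At each level, the probability of stopping in Step 2 with $\gamma<t$ is at most $2^{-t}$. Every other call to Choose has a candidate with score at least $t$. So $\bot$ has probability $O((k+1)\zeta)\le\eta$. $\square$
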